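# Hardness of Scheduling Parallel-Task Jobs without Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiee and Ghaderi gave a 24-approximation for the weighted completion time of parallel-task jobs under packing and placement constraints when tasks cannot migrate. To our knowledge, the best published lower bound is 2, inherited from concurrent open shop. We prove that every ratio below $\rho^*=4/(2-\ln 3)\approx4.4376$ is NP-hard, with or without preemption. If processing times do not depend on the machine, every ratio below 4 is NP-hard with preemption, and every ratio below 4.2 is NP-hard without it. For unit-length tasks, every ratio below 3 is NP-hard.

When all task sizes and machine capacities are powers of two, three of these bounds are tight. We obtain ratio 3 for unit-length tasks and, with preemption, ratio $4+\epsilon$ for machine-independent times and $\rho^*+\epsilon$ for machines with speeds. For arbitrary instances, we give a non-preemptive 12.81-approximation.

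## 1 Introduction

A job in a data-parallel cluster ends when its last task ends. Each task can use only certain machines, and several tasks can share a machine if their resource requirements fit. Shafiee and Ghaderi [1] call these the *synchronization*, *placement* and *packing* constraints. They approximate the total weighted completion time within $6+\epsilon$ when tasks may migrate, within 24 when they may not, and within 4 when preemption is allowed and each task has a single machine. They leave the improvement of 24 open.

We ask how far such an improvement can go. Unless P = NP, it cannot reach the ratio 4 of their special case. The obstacle is that a task using a negligible share of a machine still blocks any task that needs all of it. Placement constraints can force such tasks onto the most heavily loaded machine. Without preemption they cost more, because each needs an uninterrupted gap between the large tasks.

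### 1.1 Related Work

The problem contains concurrent open shop. Bansal and Khot [2] proved that ratios below 2 are hard for that problem under the Unique Games Conjecture, and Sachdeva and Saket [3] proved NP-hardness. As in those reductions, we build jobs from the vertices of a hypergraph and machines from its edges. Our starting point is a theorem of Guruswami and Lee [4].

Without packing, the problem is that of scheduling orders on unrelated machines. Correa, Skutella and Verschae [5] gave a 13.5-approximation. Their lower bound on the power of preemption pushes work through successive layers of machines, an idea we also use in Section 5. With unrestricted preemption and migration, Lindermayr, Liu and Megow [6] obtained ratio $2+\epsilon$.

Our algorithms combine known tools with a packing bound for power-of-two sizes. These tools are random completion thresholds [7, 8], deadlines of the form $2C-1$ for unit tasks [9], assignment rounding [10, 11], and greedy packing [1, 12].

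### 1.2 Main Contributions

- **Machine-independent processing times.** We construct a gadget that forces three kinds of work onto one machine. It gives the lower bounds 3, 4 and 4.2, using equal capacities and only two task sizes (Theorem 1).
- **Machines with speeds.** A recursive version gives the lower bound $\rho^*$ (Theorem 2).
- **Algorithms.** We match the bounds 3, 4 and $\rho^*$ in the cases shown below (Theorem 3), and reduce the general ratio from 24 to 12.81 (Theorem 4).

| Processing times | Preemption | NP-hard below | Ratio, power-of-two sizes and capacities | Ratio, any sizes |
|---|---|---|---|---|
| Unit | no | 3 | 3 | 4 |
| Machine-independent | yes | 4 | $4+\epsilon$ | $6+\epsilon$ |
| Machine-independent | no | 4.2 | 12.81 | 12.81 |
| Machine speeds | yes | $\rho^*$ | $\rho^*+\epsilon$ | 6.52 |
| Arbitrary | either | $\rho^*$ | 12.81 | 12.81 |

Migration is forbidden throughout the table. By its second and third rows, forbidding preemption strictly raises the best possible ratio for machine-independent, power-of-two instances, unless P = NP.

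## 2 Formal Problem Statement

**Cluster and jobs.** Machine $i$ has capacity $m_i$. Job $j$ has a weight $w_j$ and a set of tasks. Task $t$ has a size $a_t>0$, a placement set $\mathcal M_t$ of machines large enough to hold it, and a positive integer processing time $p_t^i$ for each $i\in\mathcal M_t$. Its *volume* on $i$ is $a_tp_t^i$.

**Schedules.** Each task is assigned to one machine of its placement set. The sizes of the tasks running on machine $i$ must sum to at most $m_i$ at all times. A preemptive schedule may interrupt a task and resume it on the same machine. We minimize $\sum_jw_jC_j$, where $C_j$ is the time at which the last task of $j$ finishes. Time is slotted, as in [1]. Where a construction uses rational times, we multiply them by a common denominator.

**Special cases.** Processing times are *unit* if $p_t^i=1$, *machine-independent* if $p_t^i=p_t$, and given by *speeds* if $p_t^i=p_t/\sigma_i$. An instance is *dyadic* if all sizes and capacities are integer powers of two. We write $[n]=\{1,\dots,n\}$.

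## 3 From Gadgets to Hardness

We use the following theorem of Guruswami and Lee, with their parameter $Q$ set to $k$. The measure $\nu$ of a vertex set is its share of the total vertex weight.

**Proposition 1 ([4]).** *For every integer $k\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases for a $k^2$-uniform hypergraph $(V,E)$.*

- *Yes: $V$ has a coloring with $k$ colors in which every edge contains every color at least $k-1$ times.*
- *No: every vertex set of measure at least $\delta$ contains an edge.*

### 3.1 Gadgets

Fix $k$, put $r=k^2$, and fix a depth $h$. Fix also a finite set of *types* $\gamma$, each with a weight $w_\gamma$ and a target function $F_\gamma:[k]\to\mathbb R_{\ge0}$. Let $\bar F_\gamma$ be the average of $F_\gamma$.

A *gadget* is a finite set of machines and tasks in which each task has a type and an *address* in $[r]^h$.

A *balanced coloring* assigns, separately for each type, a color in $[k]$ to every nonempty string over $[r]$ of length at most $h$. For every string of length less than $h$, including the empty string, each color must occur at least $k-1$ times among its $r$ one-letter extensions. Hence the number of extensions with color at most $c$ is at most
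$$k^2-(k-c)(k-1)\le r\,\frac{c+1}{k}.\tag{1}$$

Consider a task and the coloring for its type. The task is *exempt* if a nonempty proper prefix of its address has color 1. Its *rank* is the color of its whole address.

### 3.2 The Reduction

**Lemma 1.** *Fix either the preemptive or the non-preemptive problem. Suppose a finite family of gadgets and numbers $Z,S$ satisfy the following conditions.*

*(Y) For every balanced coloring, every gadget has a non-preemptive schedule of length at most $Z$ in which each non-exempt task of type $\gamma$ and rank $c$ finishes by $F_\gamma(c)$.*

*(N) If deadlines $T_\gamma\ge0$ are such that every gadget has a schedule of the fixed kind finishing each task of type $\gamma$ by $T_\gamma$, then $\sum_\gamma w_\gamma T_\gamma\ge S$.*

*Then it is NP-hard to achieve any ratio below*
$$\frac{S}{\sum_\gamma w_\gamma(\bar F_\gamma+hZ/k)},$$
*even on instances whose machines and tasks form disjoint copies of the gadgets.*

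*Proof.* Take a hypergraph from Proposition 1. For each type $\gamma$ and each $v\in V^h$, create a job $(\gamma,v)$ of weight $w_\gamma\nu(v_1)\cdots\nu(v_h)$.

An *edge tree* maps the nonempty strings of length at most $h$ to $V$, so that the extensions of each string of length less than $h$ are mapped bijectively onto an edge. It associates with each address the tuple in $V^h$ formed by the images of its $h$ nonempty prefixes.

For every gadget and every choice of one edge tree per type, create a copy of the gadget on new machines. Give each task of type $\gamma$ to the job $(\gamma,v)$, where $v$ is the tuple associated with its address. Jobs without tasks have completion time zero. The instance has polynomial size because $k$, $h$ and the gadgets are fixed.

*Yes case.* Shift the vertex colors cyclically by a uniformly random amount. The edge trees of each copy then define a balanced coloring, and we schedule the copy by (Y). Job $(\gamma,v)$ finishes by $F_\gamma(c)$, where $c$ is the color of $v_h$, unless one of $v_1,\dots,v_{h-1}$ has color 1. In that event it finishes by $Z$. Each vertex has a uniformly distributed color, so the expected cost is at most $\sum_\gamma w_\gamma(\bar F_\gamma+hZ/k)$.

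*No case.* Every subset of $V^h$ of product measure at least $h\delta$ contains all the tuples of some edge tree. For $h=1$ this is the hypothesis. For $h>1$, the first coordinates whose fibers have measure at least $(h-1)\delta$ form a set of measure at least $\delta$. Choose an edge in this set and apply induction in each of its $r$ fibers.

Given a schedule, let $T_\gamma$ be the first time at which the completed jobs of type $\gamma$ have measure at least $h\delta$. For each type, choose an edge tree inside this set of jobs. The copies belonging to these trees show that the deadlines $T_\gamma$ satisfy the hypothesis of (N). The cost is therefore at least $(1-h\delta)\sum_\gamma w_\gamma T_\gamma\ge(1-h\delta)S$. Taking $\delta$ small proves the lemma. ∎

## 4 Hardness When Processing Times Are Machine-Independent

### 4.1 The Collision Gadget

The gadget $K(L,p;d_1,\dots,d_n)$ has depth $h=n+2$. Its machines have capacity 1 and are indexed by $(\alpha,\alpha',b)$, where $\alpha,\alpha'\in[r]^n$ and $b\in[r]$.

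For $0\le\ell\le n$, an *$\ell$-block* consists of the machines with prescribed first $\ell$ letters of both $\alpha$ and $\alpha'$. An $(\ell-1)$-block splits into $r^2$ children, which are $\ell$-blocks. A *transversal* of a block consists of one machine from each child.

There are three kinds of tasks.

- **Home tasks.** Machine $(\alpha,\alpha',b)$ has $r$ tasks of size 1 and length $L/r$ that can run only there. Their addresses are $(\alpha,b,e)$ for $e\in[r]$.
- **Wide tasks.** The $n$-block $(\alpha,\alpha')$ has one task of size 1 and length $p$, which can run anywhere in that block. Its address is $(\alpha',1,1)$.
- **Thin tasks.** For each $\ell\in[n]$ and each transversal of an $(\ell-1)$-block, there is a task of length $d_\ell$ whose placement set is that transversal. Its address is $(1,\dots,1)$.

All thin tasks have the same size, a power of two so small that together they fit on one machine. All home tasks share a type, as do all wide tasks. If $L=0$ or $p=0$, we omit the corresponding tasks.

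### 4.2 Hardness Guarantee

**Theorem 1.** *Consider dyadic instances with equal capacities, two task sizes and machine-independent processing times. Without migration, it is NP-hard to achieve any constant ratio below*

*(a) 3, when processing times are unit;*

*(b) 4, when preemption is allowed;*

*(c) 21/5, when preemption is not allowed.*

In slotted time a unit task cannot be interrupted. Part (a) therefore also applies to the slotted model of [1] with migration.

The proof rests on two properties of the gadget.

**Lemma 2.** *(i) In every schedule of $K$, some machine processes its home tasks, a wide task (if $p>0$), and a thin task of each length $d_1,\dots,d_n$.*

*(ii) For every balanced coloring, $K$ has a non-preemptive schedule of length at most $\max(L,p,d_1,\dots,d_n)+L+p$ in which all thin tasks and all non-exempt wide tasks start at time 0, and each non-exempt home task of rank $c$ finishes by $L(c+1)/k$.*

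*Proof.* (i) We show by downward induction that each $\ell$-block has a machine with a wide task and with thin tasks of lengths $d_{\ell+1},\dots,d_n$. This is clear for $\ell=n$. In an $(\ell-1)$-block, choose such a machine in every child. These machines form a transversal, and its thin task must run on one of them.

(ii) Every $(\ell-1)$-block has a child in which the new prefix of $\alpha$ has color 1 for the home type and the new prefix of $\alpha'$ has color 1 for the wide type. Call such a child *free*. All its home and wide tasks are exempt. Every transversal meets a free block, and we start its thin task there at time 0.

A non-exempt wide task belongs to an $n$-block $(\alpha,\alpha')$ that lies in no free block. Choose $b$ so that $(\alpha,b)$ has color 1 for the home type. The home tasks of machine $(\alpha,\alpha',b)$ are exempt, so the wide task can start there at time 0.

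Machines with non-exempt home tasks have received nothing so far. Run these tasks in order of rank, which gives the stated bound by (1). When all of the above have finished, the exempt home and wide tasks need at most $L+p$ further time. ∎

*Proof of Theorem 1.* **Part (a).** Use $K(1,1;1)$, and merge the home tasks of each machine into one unit task with address $(\alpha,b,1)$. Give all tasks a single type with weight 1 and $F\equiv1$. The schedule of Lemma 2(ii) proves (Y) with $Z=3$. The three tasks in Lemma 2(i) cannot overlap, so (N) holds with $S=3$. Apply Lemma 1 with $k$ large.

**The gadgets for (b) and (c).** Put $\beta_s=1/(s(s+1))$, and let $\omega>0$ be a constant chosen below. For each $s\in[n]$ we use three types.

| Type | Weight | Target $F(c)$ |
|---|---|---|
| $\mathsf H_s$ | $2\beta_s$ | $2s(c+1)/k$ |
| $\mathsf W_s$ | $\beta_s$ | $s$ |
| $\mathsf N_s$ | $\omega\beta_s$ | $s$ |

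Take all gadgets $K(2s,s';1,2,\dots,n)$ with $0\le s,s'\le n$. Home tasks have type $\mathsf H_s$, wide tasks have type $\mathsf W_{s'}$, and thin tasks of length $d$ have type $\mathsf N_d$.

Lemma 2(ii) gives (Y) with $Z=5n$. For fixed $n$ and $k\to\infty$, the denominator in Lemma 1 tends to
$$(3+\omega)\sum_{s=1}^n s\beta_s=(3+\omega)\ln n+O(1).\tag{2}$$

**Constraints on the deadlines.** Let $T$ satisfy the hypothesis of (N). Put $\iota=0$ in the preemptive case and $\iota=1$ in the non-preemptive case.

Sort the $2n$ home and wide types by deadline. For such a type $\gamma$, let $x_\gamma$ be twice the number of home types up to and including $\gamma$, plus the corresponding number of wide types. Let $s$ and $s'$ be the largest indices among these home and wide types, or 0 if there are none.

In the gadget with parameters $s,s'$, consider the machine from Lemma 2(i). Its tasks of size 1 have total length $2s+s'\ge x_\gamma$, and the last of them ends at some time $\tau\le T_\gamma$. Fix one thin task of each length on this machine. Let $g_\gamma$ be the largest length among those that finish before $\tau$, or 0 if none does.

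A thin task cannot overlap a task of size 1, so $\tau\ge x_\gamma+g_\gamma$. The thin task of length $d>g_\gamma$ finishes after $\tau$, hence no earlier than $x_\gamma+d$. Without preemption, it cannot even start before $\tau$. Thus
$$T_\gamma\ge x_\gamma+g_\gamma,\qquad T_{\mathsf N_d}\ge d+x_\gamma+\iota g_\gamma\quad\text{for all }d>g_\gamma.\tag{3}$$

Replace $g_\gamma$ by the minimum of $g$ over $\gamma$ and all later types. This preserves (3), because $x$ increases along the order. We may therefore assume that $g$ is nondecreasing.

**Summing the constraints.** The numbers $x_\gamma$ are completion times on a single machine for jobs of lengths 2 and 1 with weights $2\beta_s$ and $\beta_s$. By Smith's rule [13], their weighted sum is smallest when these jobs are ordered by $s$. Hence
$$\sum_\gamma w_\gamma x_\gamma\ge\sum_{s=1}^n3\beta_s\cdot3(s-1)=9\ln n-O(1).$$

For $d\in[n]$, the types with $g_\gamma<d$ form a prefix $\mathcal P_d$ of the order. If $\gamma$ is its last type, put $y_d=x_\gamma+3$ and $A_d=g_\gamma+1$. If it is empty, put $y_d=3$ and $A_d=1$.

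Suppose $\mathcal P_d$ contains $i$ home types and $i'$ wide types, so that $y_d=2i+i'+3$. By convexity, the remaining home and wide types have weight at least
$$\frac2{i+1}+\frac1{i'+1}-\frac3{n+1}\ge\frac9{y_d}-\frac3{n+1}.$$
Summing these remaining weights over $d$ gives exactly $\sum_\gamma w_\gamma g_\gamma$. Also, $T_{\mathsf N_d}\ge d+y_d+\iota A_d-4$ by (3), or by $T_{\mathsf N_d}\ge d$ if $\mathcal P_d$ is empty. Summing over all $3n$ types, we obtain
$$\sum_\gamma w_\gamma T_\gamma\ge(9+\omega)\ln n+\sum_{d=1}^n\Big(\frac9{y_d}+\omega\beta_d(y_d+\iota A_d)\Big)-O(1).\tag{4}$$

**Part (b).** Take $\omega=1$. Each summand in (4) is at least $6\sqrt{\beta_d}\ge6/(d+1)$. So (N) holds with $S=16\ln n-O(1)$. Its ratio to (2) tends to 4.

**Part (c).** Split $[n]$ into maximal intervals $\{A,\dots,B-1\}$ on which $\mathcal P_d$ is constant. On such an interval, $y_d$ has a constant value $y$. Moreover, $A_d=A$. This is clear if $A=1$, and if $A>1$, then $\mathcal P_A\ne\mathcal P_{A-1}$ means that some type has $g_\gamma=A-1$.

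Put $z=\ln(B/A)$. The interval's contribution to the sum in (4) is
$$
\begin{aligned}
\frac{9(B-A)}y+\omega(y+A)\Big(\frac1A-\frac1B\Big)
&\ge12\sqrt\omega\,\sinh(z/2)+\omega(1-e^{-z})\\
&\ge z\Big(6\sqrt\omega+\omega-\frac{\omega z}2+\frac{\sqrt\omega\,z^2}4\Big)\\
&\ge z\Big(6\sqrt\omega+\omega-\frac{\omega^{3/2}}4\Big).
\end{aligned}
$$
The first step is the AM–GM inequality. The second uses $\sinh u\ge u+u^3/6$ and $1-e^{-z}\ge z-z^2/2$. The third minimizes the quadratic.

The values $z$ sum to $\ln(n+1)$. With $\omega=36/25$, condition (N) therefore holds with
$$S=\big(9+2\omega+6\sqrt\omega-\omega^{3/2}/4\big)\ln n-O(1)=18.648\ln n-O(1).$$
Its ratio to (2) tends to $18.648/4.44=21/5$. In both parts, choose $n$ large, then $k$ large, and apply Lemma 1. ∎

## 5 Hardness When Machines Have Speeds

With speeds, a task can be short on its home machine and long elsewhere. An overloaded machine must then send a task away, and that task serves as a wide or thin task in the next collision.

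### 5.1 The Recursive Gadget

Fix $n$, and let $k\ge2$ be a multiple of $n$. Define
$$f(u)=\frac u{1+2u},\qquad q_\ell=f(\ell/n),\qquad F(c)=f(c/k)+\frac2n+\frac1k.$$
The function $f$ is increasing and 1-Lipschitz on $[0,1]$, and it satisfies $f(u)=u(1-2f(u))$. There is one type, with weight 1 and target $F$.

We construct gadgets $G_1,\dots,G_n$, where $G_\ell$ has depth $\ell+1$. Some machines of $G_\ell$ are *top machines*. Each has capacity 1 and $r$ home tasks of size 1, which take time $(1-2q_{\ell-1})/r$ each. Within $G_\ell$, these tasks can run nowhere else. Let $X_\ell$ be the set of all these tasks.

The gadget $G_1$ is a single top machine, with addresses $(1,e)$ for $e\in[r]$. The gadget $G_{\ell+1}$ has three parts.

1. **Top machines.** These are indexed by $(b,b',t)$ with $b,b'\in[r]$ and $t\in X_\ell$. Their home tasks have addresses $(b,b',1,\dots,1,e)$ for $e\in[r]$. *Row $b$* consists of the top machines with first index $b$.
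2. **Wide copies.** For each $b$, add a copy of $G_\ell$ with $b$ prepended to every address. Its task $t\in X_\ell$ may also run, in time $q_\ell$, on any machine $(b,b',t)$.
3. **Thin copies.** For each set $\pi$ consisting of one machine from every row, add a copy of $G_\ell$ with 1 prepended to every address. Its tasks in $X_\ell$ may also run, in time $q_\ell$, on any machine of $\pi$.

Multiply all sizes and capacities in the thin copies by a power of two so small that their $X_\ell$-tasks together have size at most 1.

All gadgets are dyadic. To see that their processing times come from speeds, give the top machines of every copy of $G_\ell$ speed $\sigma_\ell$, and their home tasks length $\sigma_\ell(1-2q_{\ell-1})/r$. It suffices to take $\sigma_1=1$ and $\sigma_{\ell+1}=\sigma_\ell(1-2q_{\ell-1})/(rq_\ell)$.

### 5.2 Hardness Guarantee

**Theorem 2.** *Without migration, it is NP-hard to achieve any constant ratio below $\rho^*=4/(2-\ln3)$, with or without preemption. This holds even for dyadic instances with speeds.*

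**Lemma 3.** *Every schedule of $G_\ell$ has length at least 1.*

*Proof.* This is clear for $G_1$. Suppose a schedule of $G_{\ell+1}$ has length less than 1. By induction, every copy of $G_\ell$ sends a task to a top machine of $G_{\ell+1}$.

In each row, choose a machine that receives a task from the wide copy of that row. These machines form a set $\pi$, and the thin copy of $\pi$ sends a task to one of them. On that machine, the two incoming tasks and the home tasks are pairwise unable to overlap. They need time $2q_\ell+(1-2q_\ell)=1$, a contradiction. ∎

**Lemma 4.** *Fix a balanced coloring of $G_\ell$. Remove the exempt tasks and the tasks of $X_\ell$ with rank greater than $k\ell/n$. The remaining tasks have a non-preemptive schedule in which each task of rank $c$ finishes by $F(c)$.*

*Proof.* On each top machine, run the remaining home tasks in order of rank. If such a task has rank $c$ and $u=c/k$, then $f(u)\le q_{\ell-1}+1/n$. By (1), it finishes by
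$$(1-2q_{\ell-1})\Big(u+\frac1k\Big)\le u(1-2f(u))+\frac2n+\frac1k=F(c).$$
This settles $\ell=1$.

For $\ell>1$, the coloring induces a balanced coloring of each copy of $G_{\ell-1}$. A task that is non-exempt in $G_\ell$ is non-exempt in its copy and has the same rank. By induction, we need only place the non-exempt $X_{\ell-1}$-tasks of the copies that have rank $c>k(\ell-1)/n$. Since $q_{\ell-1}\le F(c)$, it suffices to start them at time 0 on top machines.

Choose a letter $b^*$ of color 1. The home tasks of row $b^*$ and all tasks of its wide copy are exempt. This row meets every set $\pi$, so it can take the required tasks of all thin copies at once.

For each $b\ne b^*$, choose $b'$ so that $(b,b')$ has color 1. The home tasks of the machines $(b,b',t)$ are exempt. Start each required task $t$ of the wide copy of row $b$ on $(b,b',t)$. ∎

*Proof of Theorem 2.* Apply Lemma 1 to $G_n$. Lemma 3 gives (N) with $S=1$. Lemma 4 schedules every non-exempt task of $G_n$ by its target, and all targets are less than 3. The exempt tasks can then run on their home machines in one further time unit. So (Y) holds with $Z=4$.

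As $k\to\infty$ and then $n\to\infty$, the denominator in Lemma 1 tends to $\int_0^1f(u)\,du=(2-\ln3)/4$. ∎

## 6 Approximation Algorithms

### 6.1 Relaxed Linear Program

Let $d_{-1}=0$ and $d_l=(1+\epsilon)^l$ for $l\ge0$, continuing until $d_l\ge\sum_t\max_ip_t^i$. For unit processing times, use $d_l=l+1$ instead.

The variable $x_{jl}$ indicates that job $j$ finishes in $(d_{l-1},d_l]$. For a task $t$ of job $j$, the variable $z_{til}$ indicates that this happens and that $t$ runs on $i\in\mathcal M_t$. Over nonnegative variables, we minimize $\sum_jw_j\tilde C_j$, where $\tilde C_j=\sum_ld_lx_{jl}$, subject to
$$
\begin{aligned}
&\sum_lx_{jl}=1,\qquad\sum_iz_{til}=x_{jl}\quad(t\text{ a task of }j),\\
&z_{til}=0\ \text{ if }p_t^i>d_l,\qquad\sum_{l'\le l}\sum_ta_tp_t^iz_{til'}\le m_id_l .
\end{aligned}
$$
An optimal schedule gives a feasible solution of value at most $(1+\epsilon)\mathrm{OPT}$, or at most $\mathrm{OPT}$ in the unit case.

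### 6.2 Scheduling Algorithm

**Step 1: Solve the program.** For $\lambda\in(0,1]$, let $C_j(\lambda)$ be the least $d_l$ with $\sum_{l'\le l}x_{jl'}\ge\lambda$. Define $D_j$, $P_j$ and $\varphi_j$ as follows, with $\lambda$ chosen in Section 6.3.

| Case | $D_j$ | $P_j$ | $\varphi_j(d)$ |
|---|---|---|---|
| Unit | $2\tilde C_j-1$ | $1$ | $\int_{d-1}^d2(1-\tau/D_j)_+\,d\tau$ |
| Machine-independent | $2\tilde C_j$ | $\tilde C_j$ | $(2-d/\tilde C_j)_+$ |
| Otherwise | $C_j(\lambda)/\lambda$ | $C_j(\lambda)$ | $1/\lambda$ if $d\le C_j(\lambda)$, else $0$ |

Number the jobs in nondecreasing order of $D_j$, and order the tasks accordingly. For a task $t$ of job $j$, define the fractional assignment
$$y_{ti}=\frac{\sum_l\varphi_j(d_l)z_{til}}{\sum_l\varphi_j(d_l)x_{jl}}.$$

**Step 2: Assign the tasks.** Round $y$ by Lemma 6 below, with demands $a_tp_t$.

**Step 3: Pack greedily.** Use the preemptive list scheduling of [1] on each machine. At time 0 and after every completion, scan the unfinished tasks in order and run each one that still fits.

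### 6.3 Performance Guarantee

**Theorem 3.** *On dyadic instances, the following ratios can be achieved in deterministic polynomial time without migration: 3 for unit times and, with preemption, $4+\epsilon$ for machine-independent times and $\rho^*+\epsilon$ for speeds. For arbitrary sizes and capacities, the corresponding ratios are $4$, $6+\epsilon$ and $2/(1-\ln2)+\epsilon$.*

**Lemma 5.** *If $t$ is a task of job $j$ and $y_{ti}>0$, then $p_t^i\le P_j$. The fractional volume of the first $j$ jobs on machine $i$ is at most $m_iD_j$.*

*Proof.* In the machine-independent case, $p_t\le d_l$ whenever $x_{jl}>0$, so $p_t\le\tilde C_j$. In the other cases the first claim is immediate.

The denominator of $y_{ti}$ is at least 1. In the first two cases this follows by dropping the positive part, and in the third from the definition of $C_j(\lambda)$. Each $\varphi_j$ is nonincreasing, and $\varphi_{j'}\le\varphi_j$ for $j'\le j$. Summation by parts with the capacity constraints bounds the volume by
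$$\sum_l\varphi_j(d_l)\sum_ta_tp_t^iz_{til}\le m_i\sum_l\varphi_j(d_l)(d_l-d_{l-1})\le m_iD_j.\qquad∎$$

The next lemma is a special case of the rounding of Dinitz, Garg and Goemans [10]. Appendix A contains a direct proof.

**Lemma 6.** *Given ordered tasks with demands $v_t>0$ and a fractional assignment $y$, one can find in polynomial time an integral assignment in the support of $y$ with the following property. For every machine $i$ and prefix $\mathcal P$, the demand from $\mathcal P$ assigned to $i$ exceeds $\sum_{t\in\mathcal P}v_ty_{ti}$ by at most $\max\{v_t:t\in\mathcal P,\ y_{ti}>0\}$, where an empty maximum is zero.*

The first bound in the following lemma is known [1, 12]. Appendix B proves both.

**Lemma 7.** *Suppose a machine of capacity $m$ processes tasks of total volume $v$ and lengths at most $p$, and no waiting task ever fits into the unused capacity. Then it finishes by $2\max(v/m,p)$. In the dyadic case it finishes by $v/m+p$.*

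*Proof of Theorem 3.* On a fixed machine, volumes are proportional to demands. By Lemmas 5 and 6, the tasks of the first $j$ jobs assigned to machine $i$ have total volume at most $m_i(D_j+P_j)$ and processing times at most $P_j$.

Later tasks do not affect them in Step 3, so Lemma 7 applies to them alone. It gives
$$C_j\le D_j+2P_j\ \text{ for dyadic instances},\qquad C_j\le2(D_j+P_j)\ \text{ in general}.$$
For unit times, these bounds are $2\tilde C_j+1\le3\tilde C_j$ and $4\tilde C_j$, and no task is interrupted. For machine-independent times, they are $4\tilde C_j$ and $6\tilde C_j$.

For dyadic instances with speeds, draw $\lambda$ with density $\rho^*\lambda/(1+2\lambda)$ on $(0,1]$. Then
$$\mathbb E[C_j]\le\mathbb E\big[(1/\lambda+2)\,C_j(\lambda)\big]=\rho^*\int_0^1C_j(\lambda)\,d\lambda=\rho^*\tilde C_j.\tag{5}$$
For arbitrary sizes, the density $\lambda/((1+\lambda)(1-\ln2))$ gives $2\tilde C_j/(1-\ln2)$ in the same way.

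The schedule depends on $\lambda$ only through the vector $(C_j(\lambda))_j$. This vector takes polynomially many values, so we try them all. Rescaling $\epsilon$ completes the proof. ∎

### 6.4 Arbitrary Instances without Preemption

**Theorem 4.** *For arbitrary sizes and processing times, one can find in deterministic polynomial time a non-preemptive schedule within a factor $2\rho^*/\ln2+\epsilon$ of the best preemptive schedule without migration. For small $\epsilon$, this factor is less than 12.81.*

*Proof.* Use the third case of Step 1, with $\lambda$ drawn as in (5). Independently, draw $\theta$ uniformly from $[0,1)$ and put $\Delta_e=2^{e+\theta}$ for integers $e\ge0$. Place job $j$ in the first class $e(j)$ with $\Delta_{e(j)}\ge C_j(\lambda)$. Then $\mathbb E_\theta[\Delta_{e(j)}]=C_j(\lambda)/\ln2$.

Let $m_iU_{ie}$ be the fractional volume of class $e$ on machine $i$. Round each class separately by the procedure of Shmoys and Tardos [11]. It stays in the support of $y$, and the tasks it assigns to $i$, apart from one, have volume at most $m_iU_{ie}$.

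Each machine processes the classes in order. In each class it runs the exceptional task alone, and then starts the others non-preemptively whenever they fit. By Lemmas 5 and 7, class $e$ takes time at most $\Delta_e+2\max(U_{ie},\Delta_e)$.

Lemma 5 also gives $\sum_{e'\le e}U_{ie'}\le\Delta_e/\lambda$. We claim that
$$\sum_{e'\le e}\max(U_{ie'},\Delta_{e'})\le(1/\lambda+1)\Delta_e.$$
If $U_{ie}\ge\Delta_e$, the sum is at most $\sum_{e'\le e}U_{ie'}+\sum_{e'<e}\Delta_{e'}$. Otherwise, induction bounds it by $\Delta_e+(1/\lambda+1)\Delta_e/2$. Both bounds imply the claim, since $\lambda\le1$.

Thus $C_j\le2(1/\lambda+2)\Delta_{e(j)}$, and (5) gives $\mathbb E[C_j]\le2\rho^*\tilde C_j/\ln2$. Only polynomially many fractional assignments and partitions into classes arise as $\lambda$ and $\theta$ vary, so we can try them all. ∎

## 7 Conclusions

The ratio 24 of [1] can be reduced to 12.81, but not below $4/(2-\ln3)$ unless P = NP. For dyadic instances without migration, we determined three thresholds exactly: 3 for unit times and, with preemption, 4 for machine-independent times and $4/(2-\ln3)$ for speeds. In the machine-independent case, forbidding preemption raises the threshold to at least 4.2.

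We have not determined the thresholds for arbitrary sizes, for arbitrary machine-dependent times, or for non-preemptive scheduling of tasks of unequal length. When migration is allowed, our bound of 3 relies on slotted time, and we prove nothing new for migration at arbitrary real times.

## Appendix A: Proof of Lemma 6

Call a pair $(t,i)$ *fractional* if $0<y_{ti}<1$. While fractional pairs remain, perform one of two operations.

If some machine has exactly one fractional task, assign that task entirely to it.

Otherwise, every non-isolated vertex in the bipartite graph of fractional pairs has degree at least two. Walk in this graph without immediately reversing an edge, always leaving a machine through one of its two earliest fractional tasks. The first repeated vertex closes a simple cycle. Decrease $v_ty_{ti}$ on its machine-to-task edges and increase it on its task-to-machine edges, all by the same amount, until some pair becomes integral.

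Each operation preserves the assignment constraints, removes a fractional pair and leaves integral pairs unchanged.

Fix $i$ and $\mathcal P$. While $\mathcal P$ contains at least two tasks that are fractional on $i$, it contains the two earliest, so its load on $i$ does not increase. From the first moment at which it contains at most one, its load can increase by at most the demand of that task. ∎

## Appendix B: Proof of Lemma 7

Scale the capacity to 1. Let $T$ be the length of the schedule and $H(\tau)$ the capacity in use at time $\tau$. By hypothesis, $H(\tau)>0$ for $\tau<T$.

**Arbitrary sizes.** If $H>1/2$ throughout, then $T\le2v$. Otherwise, take the last slot with $H\le1/2$. Let $R$ be the set of tasks running in it and $H_0$ their total size.

At any earlier time, either all of $R$ is running and $H\ge H_0$, or a task of $R$ is waiting and $H>1-H_0$. At any later time, a task outside $R$ is running. That task was waiting in the chosen slot, so again $H>1-H_0$.

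All of $R$ runs simultaneously for total time at most $p$. Hence $v\ge(1-H_0)T-(1-2H_0)p$. If $T\ge2p$, this is at least $T/2$.

**Dyadic sizes.** Write the unused capacity $1-H(\tau)\in[0,1)$ as a finite binary fraction, and suppose its digit of value $2^{-e}$ is 1. Then no task of size at most $2^{-e}$ is waiting. Some such task is running, since otherwise $1-H(\tau)$ would be a multiple of $2^{1-e}$.

Consequently, among the tasks of size at most $2^{-e}$, the one that finishes last is running whenever this digit is 1. The digit is therefore 1 for total time at most $p$. Summing over the digits gives $T-v\le p\sum_{e\ge1}2^{-e}=p$. ∎
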